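# Transformations Between Universal Approximators

Claude

*Autonomous unpublished manuscript*

### Exact Representation, Obstruction, and the Sharp Exponent $1+1/p$

**Abstract.** Kratsios showed that a universal approximator is approximately a transformation of the feed-forward architecture, by maps which are only known to be topological embeddings. This paper determines how far that representation can be improved for the standard architectures. Consider deep ReLU networks, shallow ReLU networks, and polynomials as subsets of $L^p([0,1]^m)$, with $m\ge2$, or of $C([0,1]^m)$ when $p=\infty$. For any two of them, a homeomorphism which is $C^s$ together with its inverse maps one *exactly onto* the other if and only if $s<1+1/p$. For finite $p$, it can have bi-Lipschitz constant arbitrarily close to $1$. Existence follows from a general characterization, which also shows that most architectures in practical use are exact $C^1$ images in $L^p$ of univariate shallow ReLU networks. The obstruction is witnessed by networks with three neurons. It separates deep from shallow networks in every sufficiently smooth system of coordinates on the function space.

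## 1 Introduction

The universal approximation theorems of [4, 9, 13] place neural networks alongside the polynomials as dense subspaces of the classical function spaces. Density alone does not tell these subspaces apart, although they are very different sets. The polynomials have countable dimension and the ReLU networks do not. Likewise, $\max\{0,x_1,x_2\}$ is a deep ReLU network but not a shallow one [15].

Kratsios [11] proposed to compare architectures through transformations of the ambient function space. His representation theorem [11, Theorem 3] concerns any universal approximator on a space homeomorphic to an infinite-dimensional Fréchet space. It states that each member of such an architecture is close to a function $\Phi_i(g)$, where $g$ is a univariate feed-forward network and the $\Phi_i$ are topological embeddings. Two questions remain. Can a single transformation carry one architecture exactly onto another? If so, how regular can it be?

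For merely continuous transformations, the first question is settled by classical infinite-dimensional topology. The theory of absorbing sets, due to Anderson, Bessaga, Pełczyński and Toruńczyk, applies to dense linear subspaces which are countable unions of finite-dimensional compacta. Any two of them are related by an ambient homeomorphism; see [2, 3]. If both have countable dimension, a linear isomorphism suffices [8]. Renz [18] extended homeomorphisms between compact sets to ambient homeomorphisms which are smooth *off* those sets. These results do not give a map which is regular on the networks themselves, and we know of no earlier upper or lower bound for that problem. On the learning-theoretic side, [17] studies the topology of networks of a fixed size, and [12] characterizes universality for definable architectures.

The contributions are arranged as follows. Section 2 fixes the regularity classes and the architectures.

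Section 3 contains a representation theorem, an obstruction theorem, and the classification which they imply. The first shows that two linear universal approximators are related by an exact transformation of a given smoothness whenever both are countable unions of finite-dimensional manifolds of that smoothness. Its proof adapts the back-and-forth method for absorbing sets [2] and Klee's shears [10]. The second shows that no $C^{1+1/p}$ transformation turns ReLU networks into a smooth architecture, or deep ReLU networks into shallow ones. The exponent reflects the familiar roughness of a moving edge in $L^p$; see [5] for $p=2$. However, deep and shallow networks are equally rough, so separating them needs a different argument.

Section 4 gives the exact form of the univariate representation in [11], extends it to definable architectures, and treats analytic activation functions. The proofs are in the appendices.

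## 2 Background and Preliminaries

**Notational Conventions.** All vector spaces are real, and $\mathcal X$ is a separable infinite-dimensional Banach space. We set $\Omega=[0,1]^m$, $X_p=L^p(\Omega)$ for $1\le p<\infty$, and $X_\infty=C(\Omega)$. We write $t_+=\max\{t,0\}$ and $1/\infty=0$.

### Regularity of Transformations

Write $r>0$ as $k+\vartheta$, with $k$ an integer and $0\le\vartheta<1$. A map is $C^r$ if it has $k$ continuous Fréchet derivatives and, when $\vartheta>0$, the $k$th derivative is locally $\vartheta$-Hölder.

A *range of exponents* is an interval $J=(0,s)$ with $1\le s\le\infty$, or $J=(0,k]$ with $k$ a positive integer. A map is $C^J$ if it is $C^r$ for all $r\in J$. These classes are closed under composition, and they include $C^k$ and $C^\infty$.

**Definition 1 (Transformation).** A *$C^r$-transformation* is a homeomorphism of one Banach space onto another which is $C^r$ and has a $C^r$ inverse. *$C^J$-transformations* are defined in the same way.

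### Universal Approximation Background

We identify an architecture with the set of functions which it realizes. It is *linear* if that set is a linear subspace, and it is a *universal approximator* if that set is dense.

**Example 1 (ReLU Networks).** The shallow networks $\mathcal S$ are the linear combinations of the functions $\ell_+$, with $\ell$ affine. The deep networks $\mathcal D$ are the feed-forward ReLU networks of arbitrary width and depth.

**Example 2 (Analytic Architectures).** We denote the polynomials by $\mathcal P$. For a real-analytic non-polynomial $\sigma:\mathbb R\to\mathbb R$, we denote by $\mathcal N_{\sigma,k}$ the networks with activation $\sigma$ and $k\ge1$ hidden layers of arbitrary width. This covers tanh, softplus and GELU.

All of these are linear universal approximators on every $X_p$. For the networks, density follows from [13]: one hidden layer with a continuous non-polynomial activation is dense in $C(\Omega)$. Additional layers can approximate the identity.

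**Definition 2 (Tame Architecture).** A *$C^J$-chart* $(P,\gamma)$ consists of a bounded linear map $P:\mathcal X\to\mathbb R^k$, with $k\geq 0$, and a $C^J$ map $\gamma$ from an open subset of $\mathbb R^k$ to $\mathcal X$, such that $P\circ\gamma=\mathrm{id}$. An architecture is *$C^J$-tame* if it is the union of the images of countably many $C^J$-charts.

**Remark 1.** Let $1\in J$, and let $R$ be a $C^J$ immersion of an open subset of $\mathbb R^k$ into $\mathcal X$. By the Hahn–Banach and inverse function theorems, near each point there is a $P$ for which $P\circ R$ is a $C^J$ diffeomorphism. Then $(P,R\circ(P\circ R)^{-1})$ is a chart. Thus, when $1\in J$, the tame architectures are exactly the countable unions of immersed finite-dimensional $C^J$ manifolds.

## 3 Main Results

An exact representation needs some hypothesis, since a universal approximator may be countable. For linear architectures and differentiable transformations, tameness is precisely the hypothesis needed.

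**Theorem 1 (Representation: Tame Approximators are Exact Transformations of One Another).** *Let $J$ be a range of exponents. Let $A$ and $B$ be linear universal approximators on $\mathcal X$, and suppose that $A$ is $C^J$-tame.*

*(i) If $B$ is $C^J$-tame, then for every $\epsilon>0$ there is a $C^J$-transformation $\Phi$ of $\mathcal X$ with*
$$\Phi(A)=B\qquad\text{and}\qquad\sup_{f\in\mathcal X}\|\Phi(f)-f\|<\epsilon .$$
*If $1\in J$, then $\Phi$ and $\Phi^{-1}$ can also be taken $(1+\epsilon)$-Lipschitz.*

*(ii) Conversely, if $1\in J$ and some $C^J$-transformation maps $A$ onto $B$, then $B$ is $C^J$-tame.*

No smoothness of the norm of $\mathcal X$ is assumed. The manifolds making up $A$ may cross or accumulate on each other arbitrarily.

**Proposition 1 (Tameness of the Standard Architectures).** *Let $1\le p\le\infty$. In $X_p$, the architectures $\mathcal S$ and $\mathcal D$ are $C^J$-tame for $J=(0,1+1/p)$. The architectures $\mathcal P$ and $\mathcal N_{\sigma,k}$ are $C^\infty$-tame.*

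The next result limits the attainable regularity. It is local and applies to embeddings as well as transformations.

**Theorem 2 (Obstruction: Smooth Maps Detect Activation and Depth).** *Let $1\le p\le\infty$. Let $\Phi:X_p\to X_p$ be $C^1$ near $0$, with $\inf_{\|f\|=1}\|D\Phi(0)f\|>0$. If $p<\infty$, assume also that*
$$\|D\Phi(f)-D\Phi(g)\|\le C\|f-g\|^{1/p}\quad\text{for all }f,g\text{ near }0.$$

*(i) For every $C^2$-tame linear architecture $B$, there is an affine $\ell$ with $\Phi(\ell_+)\notin B$.*

*(ii) If $m\ge2$, there are affine $\ell,\ell'$ with $\Phi\big((\ell_+-\ell'_+)_+\big)\notin\mathcal S$.*

Part (ii) rests on a geometric difference. A deep network can have a crease along part of a hyperplane, whereas a crease of a shallow network has constant weight along the whole hyperplane. Since $\Phi$ need not respect locations in $\Omega$, the proof recovers location from the way a crease responds to changes in the weights.

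**Theorem 3 (Classification: The Sharp Exponent).** *Let $1\le p\le\infty$ and $s>0$, and let $\mathcal A$ be $\mathcal P$ or some $\mathcal N_{\sigma,k}$. Let $(A,B)$ be $(\mathcal S,\mathcal A)$, $(\mathcal D,\mathcal A)$ or, if $m\ge2$, $(\mathcal D,\mathcal S)$. The following are equivalent:*

*(i) some $C^s$-transformation of $X_p$ maps $A$ onto $B$;*

*(ii) $s<1+1/p$.*

*Moreover, a single transformation serves for all $s<1+1/p$, and it can be chosen to satisfy the bounds of Theorem 1 (i).*

For example, a nearly isometric $C^1$ diffeomorphism of $L^2([0,1]^2)$ maps the deep ReLU networks onto the shallow ones. Its derivative can be Hölder continuous of every order below $1/2$, but never of order $1/2$.

## 4 Applications

### 4.1 Exact Representation by Univariate Networks

The reference architecture in [11, Theorem 3] is univariate. Let $\mathcal S_1$ denote the shallow ReLU networks on $[0,1]$, and let $X_p^1$ denote the space $X_p$ for $m=1$.

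**Corollary 1 (Sharp Univariate Representation).** *Let $1\le p\le\infty$, and let $B$ be $\mathcal P$, some $\mathcal N_{\sigma,k}$ or, if $m\ge2$, $\mathcal D$. There is a $C^s$-transformation $\Phi:X_p^1\to X_p$ with $\Phi(\mathcal S_1)=B$ if and only if $s<1+1/p$.*

### 4.2 Definable Architectures

A *definable family* is a set $\{f(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^k$ is open and $f:\Theta\times\Omega\to\mathbb R$ is locally Lipschitz and definable in an o-minimal expansion of the real field [6].

The real exponential field is o-minimal [19]. Hence any fixed computational graph built from affine layers, ReLU, ELU, tanh, max-pooling and softmax attention gives a definable family. So does any finite weighted ensemble of such graphs.

**Corollary 2 (Definable Approximators are Transformed Shallow Networks).** *Let $p<\infty$ and $\epsilon>0$. Let $B$ be a linear universal approximator on $X_p$ which is a countable union of definable families. Then $B=\Phi(\mathcal S_1)$ for a $C^1$-transformation $\Phi:X_p^1\to X_p$ such that $\Phi$ and $\Phi^{-1}$ are $(1+\epsilon)$-Lipschitz.*

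### 4.3 Analytic Activation Functions

For tanh networks and polynomials, the limit lies between smoothness and analyticity.

**Corollary 3 (Smooth but not Analytic Equivalence).** *Let $1\le p\le\infty$. Any two architectures of Example 2 are related by a $C^\infty$-transformation of $X_p$. However, no real-analytic homeomorphism of $X_p$ onto itself maps $\mathcal N_{\tanh,1}$ onto $\mathcal P$.*

## 5 Conclusion

For tame linear architectures on Banach spaces, the representation of [11] can be made exact by one transformation. Between deep ReLU networks, shallow ReLU networks and analytic architectures, the attainable orders of smoothness are exactly those below $1+1/p$. In particular, for finite $p$, no property preserved by nearly isometric $C^1$ diffeomorphisms of $L^p$ distinguishes these sets.

Two limitations should be noted. First, the transformations act on whole architectures and do not control network size, so they do not transfer approximation rates. Second, in $C(\Omega)$ we obtain every Hölder exponent below $1$ and exclude $C^1$, but we do not decide whether a bi-Lipschitz transformation exists.

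## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 1

For (ii), the composition of a $C^J$-transformation with a chart is an immersion, so Remark 1 applies.

For (i), it suffices to treat the case where the target is a dense subspace $E\subseteq A$ of countable dimension. Indeed, choose such subspaces $E_A\subseteq A$ and $E_B\subseteq B$. Their sum has countable dimension, so it is tame. The special case gives four transformations
$$A\to E_A\leftarrow E_A+E_B\to E_B\leftarrow B,$$
and we compose these and their inverses, starting from a smaller $\epsilon$.

Write $E=\bigcup_nE_n$ with each $E_n$ compact. Write $A=\bigcup_nK_n$, where each $K_n$ is the image of a compact set under a chart with values in $A$. Choose a sequence of bounded functionals which separates the points of $\mathcal X$ and includes the components of the maps $P$ of all these charts. Let $Q_d:\mathcal X\to\mathbb R^d$ collect the first $d$ of them.

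For $r=k+\vartheta$, let $\|u\|_r$ be the sum of the suprema of $\|D^ju\|$ for $0\le j\le k$ and, if $\vartheta>0$, the global $\vartheta$-Hölder constant of $D^ku$. The maps with $\|u\|_r<\infty$ for all $r\in J$ form a Fréchet space $C^J_b$. For $0<r<r'<1$ we have
$$\|u\|_r\le C\,(\sup\|u\|)^{1-r/r'}\,\|u\|_{r'}^{r/r'}.\tag{1}$$

Call a homeomorphism $\Phi$ of $\mathcal X$ *admissible* if $\Phi-I\in C_b^J$, $\Phi^{-1}-I\in C_b^{(0,1)}$, and
$$Q_d\Phi(f)=Q_d\Phi(g)\iff Q_df=Q_dg\qquad\text{for all }d,f,g.\tag{2}$$
Metrize the admissible maps by viewing $(\Phi-I,\Phi^{-1}-I)$ as a point of $C_b^J\times C_b^{(0,1)}$. This metric space is complete. Indeed, uniform limits of mutually inverse continuous maps are mutually inverse. The two implications in (2) pass to the limit through the convergence of the maps and of their inverses, respectively.

**Step 1: shears.** *Let $\Phi$ be admissible. Suppose that $w\in C_b^J$ depends only on $Q_df$, and that $Q_dw=0$. Then $\Phi+w$ is admissible, and it tends to $\Phi$ as $w\to0$ in $C_b^J$.*

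By (2), the map $\tilde w=w\circ\Phi^{-1}$ also depends only on $Q_df$. Since $Q_d\tilde w=0$, the maps $I+\tilde w$ and $I-\tilde w$ are mutually inverse. They satisfy (2) at levels $d'\le d$ because $Q_{d'}\tilde w=0$. At levels $d'>d$, either side of (2) forces $\tilde w(f)=\tilde w(g)$, so the two sides are again equivalent.

Hence $\Phi+w=(I+\tilde w)\circ\Phi$ satisfies (2), and its inverse is $\Phi^{-1}\circ(I-\tilde w)$. Along any sequence $w\to0$, these inverses converge uniformly to $\Phi^{-1}$. Their differences from $I$ stay bounded in every $\|\cdot\|_{r'}$ with $r'<1$, because Hölder exponents multiply under composition. Now apply (1).

**Step 2: corrections on one chart.** *Let $\Phi$ be admissible with $(\Phi-I)(\mathcal X)\subseteq A$. Let $K$ be one of the $K_n$, with chart $(P,\gamma)$, and fix $d$. There are arbitrarily small $u\in C_b^J(\mathbb R^k,\mathcal X)$ with values in $A$ such that*
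$$Q_du=0,\qquad\Phi(f)+u(Pf)\in E\quad\text{for all }f\in K.$$

Multiply $\Phi\circ\gamma$ by a smooth cutoff which equals $1$ on $P(K)$ and has compact support in the domain of $\gamma$. This gives a compactly supported $C^J$ map $g:\mathbb R^k\to A$. Its mollifications converge to it in $C_b^J$. For integer orders this follows from uniform continuity, and for the other orders from (1) applied to a derivative.

Each mollification is a limit, with all derivatives, of Riemann sums $\sum_i\varphi_i(\cdot)a_i$, where the sum is finite, $\varphi_i\in C_c^\infty(\mathbb R^k)$ and $a_i\in\mathcal X$. Replace the $a_i$ by nearby elements of $E$. This gives maps $b:\mathbb R^k\to E$ with $b-g$ arbitrarily small in $C^J_b$.

Since $E$ is dense, there is a linear map $S:Q_d(\mathcal X)\to E$ with $Q_dS=\mathrm{id}$. Set $u=(I-SQ_d)(b-g)$. Then $u$ takes values in $A$, we have $Q_du=0$, and $g+u=b-SQ_d(b-g)$ takes values in $E$.

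**Step 3: keeping a compact set fixed.** *Let $\Phi$ and $K$ be as in Step 2, and let $H\subseteq\mathcal X$ be compact. Arbitrarily close to $\Phi$ there is an admissible $\Phi'$ with*
$$(\Phi'-I)(\mathcal X)\subseteq A,\qquad\Phi'|_H=\Phi|_H,\qquad\Phi'(K\setminus H)\subseteq E.$$

If $f\notin H$, then compactness gives a $d$ with $Q_df\notin Q_d(H)$. So some function $\rho=\varphi\circ Q_d$, with $\varphi\in C_c^\infty(\mathbb R^d)$, vanishes on $H$ and equals $1$ near $f$. By separability, there is a sequence $\rho_j$ of such functions for which the sets $\{\rho_j=1\}$ cover $\mathcal X\setminus H$.

Put $\chi_j=\rho_j\prod_{i<j}(1-\rho_i)$. These functions vanish on $H$. At every other point, finitely many of them are non-zero and they sum to $1$.

Choose $d_j$ so that $\chi_j$ and $P$ factor through $Q_{d_j}$. Let $u_j$ be given by Step 2 for the original map $\Phi$ and $d=d_j$. By Step 1, for any $\eta>0$ we may choose the $u_j$ successively so small that each map
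$$\Phi+\sum_{i\le j}\chi_i\cdot(u_i\circ P)$$
is admissible and lies within $2^{-j}\eta$ of its predecessor. Let $\Phi'$ be the limit. The series has finitely many non-zero terms at each point, so $\Phi'-I$ takes values in $A$. The series vanishes on $H$, and for $f\in K\setminus H$,
$$\Phi'(f)=\sum_j\chi_j(f)\big(\Phi(f)+u_j(Pf)\big)\in E.$$

**Step 4: exhaustion.** Start with $\Phi_0=I$ and $H_0=\emptyset$. Apply Step 3 to $\Phi_{n-1}$, $K_n$ and $H_{n-1}$ to obtain $\Phi_n$ within $2^{-n}\eta$ of $\Phi_{n-1}$. Set
$$H_n=H_{n-1}\cup K_n\cup\Phi_n^{-1}(E_n).$$
This set is compact. It lies in $A$, because $E\subseteq A$ and $\Phi_n-I$ takes values in $A$. By induction, $E_n\subseteq\Phi_n(H_n)\subseteq E$.

The limit $\Phi$ is admissible and agrees with $\Phi_n$ on $H_n$. Since $\bigcup_nH_n=A$, we obtain $\Phi(A)=E$. For small $\eta$, the map $\Phi-I$ is as small as we wish in $C_b^J$. This proves the case $J=(0,1)$. If $1\in J$, then $\sup\|D\Phi-I\|$ is small. This gives the Lipschitz bounds, and the inverse function theorem shows that $\Phi^{-1}$ is $C^J$. ∎

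### A.2 Proof of Proposition 1

**ReLU networks.** Using $(-\ell)_+=\ell_+-\ell$ to merge neurons, every element of $\mathcal S$ can be written as
$$R(\ell)=\ell_0+\sum_{i=1}^M\pm(\ell_i)_+,\tag{3}$$
where the zero sets of $\ell_1,\dots,\ell_M$ are distinct hyperplanes meeting the interior of $\Omega$. For fixed $M$ and fixed signs, these conditions define an open set $U$ of tuples of affine functions.

For $\mathcal D$ we use [16]. If $f$ is continuous and piecewise affine on a closed convex domain, and its distinct affine pieces are $\ell_1,\dots,\ell_M$, then there are index sets $I_j$ with
$$f=R(\ell)=\max_j\min_{i\in I_j}\ell_i.\tag{4}$$
Conversely, every such expression lies in $\mathcal D$. For fixed index sets, let $U$ consist of the tuples with the following property: for each $i$, there is an interior point of $\Omega$ where $\ell_1,\dots,\ell_M$ take distinct values and $R(\ell)=\ell_i$. This set is open, and it contains the tuple representing $f$.

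Thus $\mathcal S$ and $\mathcal D$ are countable unions of sets $R(U)$. In both cases $R(\ell)(x)=\psi(\ell(x))$, where $\psi$ is continuous and is linear on each cell cut out by finitely many linear forms $\tau$. Moreover, the affine functions $\tau\circ\ell$ are non-zero for $\ell\in U$.

A non-zero affine function $\lambda$ satisfies
$$|\{x\in\Omega:|\lambda(x)|\le t\}|\le C_m\,t/\|\lambda\|_\infty.$$
Hence $\ell(x)$ and $\ell'(x)$ lie in the same open cell outside a set of measure $O(|\ell-\ell'|)$, locally uniformly in $U$. For $p<\infty$, it follows that $R:U\to X_p$ has the derivative
$$(DR(\ell)\dot\ell)(x)=\nabla\psi(\ell(x))\cdot\dot\ell(x),$$
and that $DR$ is locally $1/p$-Hölder.

This derivative is injective. In case (4), it equals $\dot\ell_i$ on an open set, for each $i$. In case (3), its affine pieces on the two sides of the $i$th hyperplane differ by $\pm\dot\ell_i$. Remark 1 now gives tameness for $p<\infty$.

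For $p=\infty$, use the charts $(P,R\circ(P\circ R)^{-1})$ constructed for $p=1$. Here $P$ is bounded on $C(\Omega)$ and $R$ is Lipschitz into $C(\Omega)$, so these charts are locally Lipschitz.

In each chart, the parameters of $f$ are $(P\circ R)^{-1}(Pf)$. Restricting the charts to closed balls gives the following fact, for every $p$.

> $(\ast)$ The set $\mathcal S$ is a countable union of compact sets. On each of them, the parameters in (3) are Lipschitz functions of $f\in X_p$ and stay in a compact subset of $U$.

**Analytic architectures.** These are countable unions of images of real-analytic maps $R:\mathbb R^k\to X_p$. We show by induction on $k$ that an analytic image of a $k$-dimensional analytic manifold is a countable union of images of $C^\infty$-charts. We may assume that the domain is a connected open subset of $\mathbb R^k$. Let $r$ be the maximal rank of $DR$. If $r=0$, the image is a point.

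Near a point of rank $r$, choose $P:X_p\to\mathbb R^r$ so that $P\circ R$ is a submersion. Then $\ker DR=\ker D(P\circ R)$, so $R$ is locally constant on the fibres of $P\circ R$. Hence locally $R=\gamma\circ P\circ R$ for a chart $(P,\gamma)$. We call this the *rank argument*.

The remaining points lie in the zero set of a non-zero analytic function $g$, namely a minor of $D(P\circ R)$. That zero set is covered by the countably many analytic hypersurfaces $\{\partial^\nu g=0,\ \nabla\partial^\nu g\ne0\}$. The induction hypothesis applies to these. ∎

### A.3 Proof of Theorem 2

Put $\alpha=1/p$, $T=D\Phi(0)$ and $\beta=\frac12\inf_{\|f\|=1}\|Tf\|$.

**Test families.** Write $x=(x_1,y)$ with $y=(x_2,\dots,x_m)$. Put $\bar y=(1,y)\in\mathbb R^m$ and $e=(1,0,\dots,0)$. Let $Z$ be an open ball about $e/2$, so small that $1/4<z\cdot\bar y<3/4$ for all $z\in Z$ and $x\in\Omega$. Define
$$F(z)(x)=(x_1-z\cdot\bar y)_+ .$$
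When $m\ge2$, and for an integer $n\geq1$ to be chosen later, define also
$$F_j(z)(x)=\big(x_1-z\cdot\bar y-(j-nx_2)_+\big)_+,\qquad0\le j\le n+1.$$
Each $F_j(z)$ has the form $(\ell_+-\ell'_+)_+$. We have $F_0=F$ and $F_{n+1}=0$. Furthermore,
$$F_j=F\ \text{ where }x_2\ge j/n,\qquad F_j=0\ \text{ where }x_2\le(j-1)/n.\tag{5}$$

**Seminorms.** For a continuous map $G:Z\to X_p$, set
$$\Delta_w^2G(z)=G(z+w)+G(z-w)-2G(z),\qquad[G]=\sup_{z\pm w\in Z,\ w\neq0}\frac{\|\Delta^2_wG(z)\|}{|w|^{1+\alpha}}.$$
Fix $z\in Z$, $v\in\mathbb R^m$, and a compactly supported probability measure $\mu$ on $\mathbb R^m$. For small $h>0$, define
$$\Lambda_hG=h^{-1-\alpha}\int\Delta_{hv}^2G(z+hw)\,d\mu(w),\qquad N(G)=\inf_K\ \limsup_{h\downarrow0}\ \operatorname{dist}(\Lambda_hG,K),$$
where $K$ ranges over the non-empty compact subsets of $X_p$. This is a version of Hausdorff's measure of non-compactness, and it is a seminorm on $\{G:[G]<\infty\}$. We write $N^0$ for $N$ when $v=e$ and $\mu$ is the point mass at $0$.

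**Lemma 1.** *Let $[G]<\infty$.*

*(a) $N(G)\le|v|^{1+\alpha}[G]$.*

*(b) $\beta N(G)\le N(TG)\le\|T\|N(G)$.*

*(c) Suppose that $\Lambda_hG=B_h+W_h$ in $X_p$, where the distance from $B_h$ to some compact set tends to $0$, and $W_h$ vanishes outside an $O(h)$-neighbourhood of finitely many fixed hyperplanes. Put $W=\limsup_h\|W_h\|$. Then $N(G)=W$ if $p<\infty$, and $W/2\le N(G)\le W$ if $p=\infty$.*

*Proof.* Part (a) and the upper bounds in (b) and (c) are immediate.

For the lower bound in (b), let $r>N(TG)$. For small $h$, the points $T\Lambda_hG$ lie in finitely many balls of radius $r$. The preimages of these balls under $T$ have diameter at most $r/\beta$. Hence $N(G)\le r/\beta$.

In (c), we may discard $B_h$, since sums of compact sets are compact. For $p<\infty$, the members of a compact set have uniformly small norm on sets of small measure, which gives $N(G)\ge W$. For $p=\infty$, every point of $\Omega$ is within $o(1)$ of a zero of $W_h$. Since compact sets are equicontinuous, $N(G)\ge W/2$. ∎

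For $\xi\in\mathbb R^m$, define the profile
$$\kappa_\xi(u)=\int\big(|\xi\cdot v|-|u+\xi\cdot w|\big)_+\,d\mu(w).$$
It satisfies
$$0\le\kappa_\xi\le|\xi\cdot v|,\qquad\int_{\mathbb R}\kappa_\xi=(\xi\cdot v)^2.\tag{6}$$
The identity $(u+r)_++(u-r)_+-2u_+=(|r|-|u|)_+$ shows that $[F]$ and $[F_j]$ are finite. It also gives
$$\Lambda_hF_j(x)=h^{-\alpha}\kappa_{-\bar y}\Big(\frac{x_1-z\cdot\bar y-(j-nx_2)_+}{h}\Big),\tag{7}$$
and the same formula for $F$ without the last term in the numerator. By Lemma 1 (c), $N^0(F)=(2/(p+1))^{1/p}$ for $p<\infty$, and in all cases
$$N^0(F)\ge1/2.\tag{8}$$

**Lemma 2 (Linearization).** *Let $H$ be $F$ or one of the $F_j$. Suppose that $\Phi(cH(z))$ lies in a linear subspace $B$ for all $c\ge0$ and $z\in Z$. Then for every $\epsilon>0$ there is a Lipschitz map $G:Z\to B$ with $[G-TH]<\epsilon$.*

*Proof.* Take $G=(\Phi(cH)-\Phi(0))/c$ with $c>0$ small. It is Lipschitz because $H$ is bounded and Lipschitz. With $\Psi=\Phi-\Phi(0)-T$, we have $G-TH=\Psi(cH)/c$.

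Let $\omega(c)$ be the supremum of $\|D\Psi\|$ on the ball of radius $c\sup\|H\|$ about $0$. Then $\omega(c)\to0$ as $c\to0$. If $p=\infty$, we have $[G-TH]\le2\omega(c)\operatorname{Lip}(H)$. If $p<\infty$, expanding $\Psi$ to first order at $cH(z)$ gives
$$[G-TH]\le\omega(c)[H]+Cc^\alpha\operatorname{Lip}(H)^{1+\alpha}.$$
Both bounds tend to $0$. ∎

**Proof of Theorem 2 (i).** Suppose that $\Phi(\ell_+)\in B$ for all affine $\ell$. Lemma 2 gives a Lipschitz map $G:Z\to B$ with $[G-TF]<\beta/2$. The set $B$ is a countable union of compact subsets of images of $C^2$-charts. By Baire's theorem, on some open set we have $G=\gamma\circ g$, where $(P,\gamma)$ is such a chart and $g=PG$.

At a point $z$ of that set, Taylor's formula gives
$$\Delta_{he}^2G(z)=D\gamma\,\Delta_{he}^2g(z)+\tfrac12\sum_\pm D^2\gamma\,\big(g(z\pm he)-g(z)\big)^{\otimes2}+o(h^2),$$
with the derivatives taken at $g(z)$. The map $g$ is Lipschitz and $[g]<\infty$. So, after division by $h^{1+\alpha}$, the right side is a bounded element of a fixed finite-dimensional subspace plus $o(1)$. Thus $N^0(G)=0$. Lemma 1 and (8) now give
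$$\beta/2\le N^0(TF)\le[G-TF]<\beta/2,$$
a contradiction. ∎

For part (ii), we need to compute $N$ on families of shallow networks. Let $G:Z\to\mathcal S$ be Lipschitz. By $(\ast)$ and Baire's theorem, every non-empty open subset of $Z$ contains a non-empty open set on which
$$G(z)=\lambda_0(z)+\sum_{i=1}^Mc_i(z)\,(\lambda_i(z))_+ .\tag{9}$$
Here the scalars $c_i$ and the affine functions $\lambda_i$ are bounded and Lipschitz in $z$. For $i\ge1$ we have $|\nabla_x\lambda_i|=1$, and the zero sets are distinct hyperplanes meeting the interior of $\Omega$. We say that $G$ is *resolved* on this open set.

Consider finitely many families resolved on a common open set. Call a point $z$ *generic* if all their parameters are differentiable at $z$ and, for any two of their normalized affine functions,
$$\lambda(z)=\pm\lambda'(z)\quad\Longrightarrow\quad D\lambda(z)=\pm D\lambda'(z).$$
Almost every $z$ is generic. Indeed, a Lipschitz map between Euclidean spaces is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set [7, §3.1].

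Replacing $\lambda_i$ by $-\lambda_i$ in (9) only changes $\lambda_0$. So, at a generic $z$, we may assign to each occurring hyperplane $L$ one affine function $\lambda_L$ and one *velocity*
$$\xi_L(x)=\nabla_z\big(\lambda_L(z)(x)\big)\in\mathbb R^m.$$
The velocity is affine in $x$ and is shared by all the families in which $L$ occurs. Each linear combination $G$ of the families has a total *weight* $c_L(G)$ on $L$, which is linear in $G$. The weight is $0$ for a family in which $L$ does not occur.

**Lemma 3 (Blow-up of Shallow Families).** *Let $z$ be generic, and let $G$ be such a linear combination with $[G]<\infty$. Then Lemma 1 (c) applies with*
$$W_h(x)=h^{-\alpha}\sum_Lc_L(G)\,\kappa_{\xi_L(x)}\big(\lambda_L(x)/h\big).\tag{10}$$
*In particular, for $p<\infty$,*
$$N(G)^p=\sum_L|c_L(G)|^p\int_{L\cap\Omega}\|\kappa_{\xi_L(x)}\|_{L^p(\mathbb R)}^p\,dS(x).\tag{11}$$

*Proof.* Uniformly in $x\in\Omega$ and in bounded $w$, each neuron satisfies
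$$c(z+hw)\,(\lambda(z+hw))_+=c\,(\lambda+h\,\xi\cdot w)_++h\,(\nabla c\cdot w)\,\lambda_++o(h).$$
Similarly, $\lambda_0(z+hw)$ is affine in $w$ up to $o(h)$. Second differences annihilate the terms which are affine in $w$. Hence $B_h=\Lambda_hG-W_h$ is $o(h^{-\alpha})$ uniformly on $\Omega$. This settles the case $p=\infty$.

Let $p<\infty$. Let $U_h$ be the $Ch$-neighbourhood of the hyperplanes in $\Omega$, with $C$ large. It has measure $O(h)$, so $\|B_h1_{U_h}\|_p\to0$. Outside $U_h$, the function $W_h$ vanishes and no neuron changes sign. There, $B_h=\Lambda_hG$ agrees with a function $\tilde B_h$ which is affine on each cell cut out by the hyperplanes.

Each cell contains a fixed ball disjoint from $U_h$ for small $h$, and $\Lambda_hG$ is bounded in $X_p$. So $\tilde B_h$ is bounded in a fixed finite-dimensional space. It follows that $\|B_h-\tilde B_h\|_p\to0$, as required.

Finally, the neighbourhoods of two distinct hyperplanes overlap in measure $O(h^2)$. Rescaling the normal coordinate of each $L$ by $h$ shows that $\|W_h\|_p^p$ converges to the right side of (11). ∎

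**Proof of Theorem 2 (ii).** Suppose that $\Phi$ maps every function $(\ell_+-\ell'_+)_+$ into $\mathcal S$. Put $\epsilon=\beta/25$. We make the following choices, in this order.

1. By Lemma 2, choose a Lipschitz map $G:Z\to\mathcal S$ with $[G-TF]<\epsilon$. Choose an open set $O$ on which it is resolved, with $M$ hyperplanes.
2. Choose a large integer $n>2M$.
3. For $0\le j\le n$, choose Lipschitz maps $G_j:Z\to\mathcal S$ with $[G_j-TF_j]<\min\{\epsilon,n^{-3}\}$. Put $G_{n+1}=0$.
4. Resolve all these families on a common open subset of $O$, and fix a generic point $z$ there.

The constants $C$ and $\eta$ below may depend on the first choice, but not on $n$ or $z$. In particular, the hyperplanes of $G$ satisfy $|c_L(G)|\le C$ and $|\xi_L|\le C$ on $\Omega$.

*Case 1: $p<\infty$.* We show that $G_0$ has almost no weight on the hyperplanes which carry $G$, although both families approximate $TF$.

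Let $\|\cdot\|_L$ be the norm of $L^{2p}(L\cap\Omega)$. By (8) and Lemma 1, $N^0(G)\ge\beta/2-\epsilon>\beta/3$. By (11) and Hölder's inequality, a hyperplane $L$ of $G$ contributes at most $C\|\xi_L\cdot e\|_L^{p+1}$ to $N^0(G)^p$.

Call such a hyperplane *fast* if $\|\xi_L\cdot e\|_L\ge\eta$. We choose $\eta>0$ so small that the fast hyperplanes together contribute at least $(\beta/4)^p$.

Now let $\mu$ be uniform on the segment from $0$ to $e$, and take
$$v=v_t=(-t,1,0,\dots,0),\qquad|t-j/n|\le1/n.$$
Then $\bar y\cdot v_t=x_2-t$ and $\bar y\cdot e=1$. Both the integral and the supremum of $\kappa_{-\bar y}$ are therefore at most $(x_2-t)^2$, and so is its $L^p$ norm. By (5), the difference $F_j-F_{j+1}$ vanishes outside the slab $|x_2-j/n|\le1/n$. Hence (7) gives $N(F_j-F_{j+1})\le Cn^{-2-\alpha}$, and Lemma 1 gives
$$N(G_j-G_{j+1})\le Cn^{-2-\alpha}.$$

On a hyperplane $L$ of $G$, the profile $\kappa_{\xi_L(x)}$ is supported in $[-C,C]$. By (6), its $L^p$ norm is at least $(\xi_L(x)\cdot v_t)^2/C$. Thus (11) yields
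$$|c_L(G_j-G_{j+1})|\ \|\xi_L\cdot v_t\|_L^2\le Cn^{-2-\alpha}.\tag{12}$$

Let $L$ be fast, and put $\phi(t)=\|\xi_L\cdot v_t\|_L$ for $t\in\mathbb R$. Since $v_t-v_{t'}=(t'-t)e$, we have $\phi(t)+\phi(t')\ge\eta|t-t'|$. So $\phi$ has a minimizer $t_*$, and $\phi(t)\ge\eta|t-t_*|/2$.

In (12), take whichever of $t=(j\pm1)/n$ is farther from $t_*$. This gives
$$|c_L(G_j-G_{j+1})|\le\frac{Cn^{-\alpha}}{(1+|j-nt_*|)^2}.$$
Summing over $j$ yields $|c_L(G_0)|\le Cn^{-\alpha}$ for every fast $L$.

Finally, apply (11) for $N^0$ to $G-G_0$, and keep only the fast hyperplanes. Minkowski's inequality gives
$$\beta/4-Cn^{-\alpha}\le N^0(G-G_0)\le[G-G_0]<2\beta/25.$$
This is false for large $n$.

*Case 2: $p=\infty$.* Take $v=e$. For $y\in[0,1]^{m-1}$, let $\mu$ be uniform on the ball of radius $\varrho$ about $0$ in $\bar y^\perp$. Define $N^y=\limsup_{\varrho\to\infty}N$. This is a seminorm which satisfies Lemma 1 (a) and (b).

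If $\xi\in\mathbb R\bar y$, then $\kappa_\xi(0)=|\xi\cdot e|$. Otherwise, the law of $\xi\cdot w$ under $\mu$ has density at most $C/(\varrho\operatorname{dist}(\xi,\mathbb R\bar y))$, so
$$\sup_u\kappa_\xi(u)\le\frac{C(\xi\cdot e)^2}{\varrho\operatorname{dist}(\xi,\mathbb R\bar y)}.\tag{13}$$
Write $y_2$ for the $x_2$-coordinate of $y$. Lemma 1 (c) gives the first statement below, and (5), (7) and (13) give the other two:
$$N^y(F)\ge\tfrac12,\qquad N^y(F-F_j)=0\ \text{ if }y_2>\tfrac jn,\qquad N^y(F_j)=0\ \text{ if }y_2<\tfrac{j-1}n.\tag{14}$$

Call $y$ *good* if $\bar y\notin\operatorname{span}\xi_L(L\cap L')$ for all distinct occurring hyperplanes $L$ and $L'$. These spans have dimension at most $m-1$, so almost every $y$ is good. Put
$$a_L(y)=\max\{|\xi_L(x)\cdot e|:\ x\in L\cap\Omega,\ \xi_L(x)\in\mathbb R\bar y\},$$
with $\max\emptyset=0$. We claim that, for good $y$ and any linear combination $H$ of $G,G_0,\dots,G_n$,
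$$\tfrac12\max_L|c_L(H)|\,a_L(y)\le N^y(H)\le\max_L|c_L(H)|\,a_L(y).\tag{15}$$

For the lower bound, suppose that $a_L(y)>0$ is attained at $x$. Since $y$ is good, $x$ lies on no other hyperplane. So (10) gives $W_h(x)=c_L(H)a_L(y)$ for small $h$, and Lemma 1 (c) applies.

For the upper bound, choose $\varrho_i\to\infty$, $h_i\varrho_i\to0$ and $x^{(i)}\to x$ such that $|W_{h_i}(x^{(i)})|$ tends to $\limsup_\varrho\limsup_h\|W_h\|$. The terms of (10) with $x\notin L$ eventually vanish. By (6) and (13), the limit is at most
$$\sum_{L\ni x,\ \xi_L(x)\in\mathbb R\bar y}|c_L(H)|\,|\xi_L(x)\cdot e|.$$
If $x$ lies on two hyperplanes, then goodness forces $\xi_L(x)=0$ in every term. Otherwise, there is at most one term. This proves (15).

By (14), every $y$ satisfies $N^y(G)\ge\beta/2-\epsilon>\beta/4$. So, as $L$ ranges over the $M$ hyperplanes of $G$, the sets
$$Y_L=\{y\text{ good}:\ |c_L(G)|\,a_L(y)\ge\beta/4\}$$
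cover almost all of $[0,1]^{m-1}$. Since $n>2M$, one of them contains points $y$ and $y'$ with $y_2-y_2'>2/n$. Choose $j$ with $y_2'<(j-1)/n<j/n<y_2$.

By (14) and Lemma 1, we have $N^y(G-G_j)\le2\epsilon$ and $N^{y'}(G_j)\le\epsilon$. By (15) and the definition of $Y_L$,
$$|c_L(G)-c_L(G_j)|\le\frac{16\epsilon}\beta|c_L(G)|,\qquad|c_L(G_j)|\le\frac{8\epsilon}\beta|c_L(G)|.$$
Since $c_L(G)\ne0$, adding these gives $1\le24\epsilon/\beta=24/25$, a contradiction. ∎

### A.4 Proof of Theorem 3

Proposition 1 and Theorem 1, with $J=(0,1+1/p)$, give one transformation which serves for all $s<1+1/p$. Conversely, a $C^s$-transformation with $s\ge1+1/p$ satisfies the hypotheses of Theorem 2. Part (i) of that theorem excludes the pairs $(\mathcal S,\mathcal A)$ and $(\mathcal D,\mathcal A)$, and part (ii) excludes $(\mathcal D,\mathcal S)$. ∎

## Appendix B: Proofs of Applications of Main Results

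There is a linear isomorphism $V:X_p^1\to X_p$. For $p<\infty$, it can be taken isometric, because $[0,1]$ and $\Omega$ are isomorphic measure spaces. For $p=\infty$, it is given by Milutin's theorem [14] (see also [1]), which states that $C(K)$ is isomorphic to $C([0,1])$ for every uncountable compact metric space $K$. Linear isomorphisms preserve linearity, density and tameness.

**Proof of Corollary 1.** For $s<1+1/p$, apply Theorem 1 to $V(\mathcal S_1)$ and $B$, and compose with $V$.

Conversely, suppose that $\Phi$ exists for some $s\ge1+1/p$. If $B$ is $\mathcal P$ or $\mathcal N_{\sigma,k}$, then $V^{-1}\circ\Phi$ contradicts Theorem 2 (i) in dimension one. If $B=\mathcal D$, let $\iota:X_p^1\to X_p$ be the isometric embedding $(\iota f)(x)=f(x_1)$. Then $\iota\circ\Phi^{-1}$ maps $\mathcal D$ into $\mathcal S$, which contradicts Theorem 2 (ii). ∎

**Proof of Corollary 2.** By Theorem 1, applied to $V(\mathcal S_1)$ and $B$, it suffices to show that each definable family is $C^1$-tame. We use the following facts from [6, Chapters 4 and 7].

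- A definable function on an open set is $C^1$ off a relatively closed definable set of smaller dimension.
- Taking the closure of a definable set does not raise its dimension.
- If a definable set $\Sigma\subseteq\mathbb R^{k+m}$ has dimension less than $k+m$, then its fibres $\Sigma_\theta$ have dimension less than $m$, except for $\theta$ in a definable set of dimension less than $k$.
- A definable set of dimension $d$ is a finite union of definable $C^1$ images of open sets of dimension at most $d$.

We argue by induction on the number $k$ of parameters, the case $k=0$ being trivial. Put $R(\theta)=f(\theta,\cdot)$. Let $\Sigma\subseteq\Theta\times\operatorname{int}\Omega$ be the exceptional set given by the first fact. Off a closed definable set of dimension less than $k$, the fibre $\Sigma_\theta$ is Lebesgue null. There, the local Lipschitz bound and dominated convergence show that $R$ is $C^1$ as a map into $L^p$, with
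$$\ker DR(\theta)=\{v:\ v\cdot\nabla_\theta f(\theta,x)=0\text{ for all }x\in\operatorname{int}\Omega\setminus\Sigma_\theta\}.$$

The rank of $DR$ is therefore definable. So it is locally constant off a further definable set of dimension less than $k$. Where it is locally constant, the rank argument of Appendix A.2 gives $C^1$-charts. By the last fact, the excluded parameters give finitely many definable families with fewer than $k$ parameters. The induction hypothesis applies to these. ∎

**Proof of Corollary 3.** The first claim follows from Proposition 1 and Theorem 1. For the second, suppose that $\Phi$ is such a homeomorphism, and consider
$$R(c,w)(x)=c\big[\tanh(w(x_1-\tfrac12)+1)-\tanh(w(x_1-\tfrac12)-1)\big].$$
The map $\Phi\circ R:\mathbb R^2\to X_p$ is analytic and takes values in $\mathcal P$. By Baire's theorem, on some open set its values have degree at most some $d$. Every bounded functional annihilating the polynomials of degree at most $d$ then annihilates $\Phi\circ R$ everywhere, by analytic continuation. So all its values have degree at most $d$.

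Choose $r>0$ such that $\Phi$ is bounded on the closed ball of radius $r$ about $0$. The functions $R(c,w)$ of norm $r$ have images in a compact set. Since $\Phi^{-1}$ is continuous, they form a relatively compact set themselves. However, as $w\to\infty$, these functions tend to $0$ at every point with $x_1\ne1/2$ while keeping norm $r$. They therefore have no convergent subsequence, a contradiction. ∎
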